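# On gauge invariant estimation of intrinsic dimensionality in diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vector field of a diffusion model can be changed by a gauge field without changing the distribution of its samples. Horvat and Pfister showed that the Jacobian of the model reveals the dimension of the data manifold if the model is exact, conservative, and satisfies a commutation hypothesis. They asked whether the gauge condition can replace conservativity. We answer this question with three results. First, we integrate the Jacobian along a single noising path. If the gauge component is at most a constant multiple of the natural size of the score, and the remaining normalized $L^2$ error is below $1$, then the limiting kernel of this matrix is exactly the tangent space. This holds for all rectifiable data and needs no conservativity, exactness, commutation, or bound on derivatives. The constant $1$ is optimal. Second, for an arbitrary probability measure, the trace of the same matrix recovers the local dimension, which may be fractional, when the remaining error vanishes. Third, a change of statistic is unavoidable: arbitrarily small gauge fields can make the pointwise Jacobian, or the Jacobian of the sampling map, report any dimension below the ambient one.

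## 1 Introduction

A diffusion model turns noise into data by following a learned vector field $s_\theta$. This field approximates the score $s=\nabla\log p$ of the noised data (Song et al., 2021). At small noise levels the score varies rapidly across the data manifold and slowly along it. One may therefore hope to read the intrinsic dimension $d$ from the Jacobian $\nabla s_\theta$.

Correct samples do not determine $s_\theta$, however. Adding a field $r$ with $\nabla\cdot(pr)=0$ leaves every marginal of the sampler unchanged. Horvat and Pfister (2024) call this the gauge freedom of diffusion models. Their Theorem 2 identifies $d$ with the rank of the exponentiated Jacobian of the sampling field at time $0$. Besides a smoothness condition on eigenvalues, it assumes that the model is exact and conservative, which forces $s_\theta=s$. It also assumes that this Jacobian commutes with $Y_tY_t^T$ for small $t$, where $Y_t$ is the Jacobian of the sampling map. They expect the gauge condition to suffice for a correct estimate and leave the general case open.

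We show that the answer depends on how the Jacobian is used:

1. The Jacobian *integrated along one noising path* gives the dimension and the tangent space in every gauge of bounded energy. It also tolerates a score error that does not tend to zero (theorem 1 and corollary 1).
2. The Jacobian at the data point, and the singular values of $Y_t$, can give the wrong dimension almost surely for exact models arbitrarily close to the true score (theorem 2).

Most earlier guarantees concern the true score. Stanczuk et al. (2024) use its alignment with the normal space. Kamkari et al. (2024) introduced the divergence-based estimator FLIPD and justified it on affine subspaces. Leung et al. (2025) extended this to disjoint unions of submanifolds. Seo et al. (2026) bound its bias on regular manifolds and list the errors of learned fields as an open direction. Ventura et al. (2025) and Osada (2026) study the spectral gap of the score Jacobian, the latter with a first-order perturbation argument in the Jacobian error. Fukumizu et al. (2026) compute the tangential and normal Lyapunov exponents of optimal transport flow matching.

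For learned fields, Yeats et al. (2025) show that the denoising loss is at least $d$, with equality for the true score. Every error, including a gauge field, biases that estimate. Martinez et al. (2026) treat stratified data under a high-level assumption on the score approximation. Khelifa et al. (2026) show that only the conservative component of the score error matters for sampling, and corollary 1(c) below is a counterpart of this for dimension. We know of no earlier result that recovers the tangent space exactly under a non-vanishing normalized $L^2$ error.

Our proofs use several known ideas. The forward–backward martingale decomposition is due to Lyons and Zheng (1988); see also Föllmer et al. (1995). For the true score, our trace formula is a pathwise form of the link between denoising error and dimension (Wu and Verdú, 2011), and is close to the pointwise identities of Venkat and Weissman (2012). The counterexamples follow Alberti's (1991) idea of prescribing a derivative outside a small set.

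## 2 Notations and background

Let $\mu$ be any Borel probability measure on $\mathbb R^D$. Let $X\sim\mu$, and let $W$ be an independent Brownian motion. The forward process is $x_t=X+W_t$, with density $p(x,t)$ and score $s=\nabla\log p$. A *diffusion model* is a continuous field $s_\theta:\mathbb R^D\times(0,1]\to\mathbb R^D$ whose spatial Jacobian is continuous. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\operatorname{sym}M=(M+M^T)/2$.

**Sampling:** The sampler solves $\dot x=-\frac12s_\theta(x,t)$ backwards from $t=1$. We denote its flow by $\phi_t$ and set $Y_t=\nabla\phi_t$. The model is *exact* if $\phi_t$ carries $p(\cdot,1)$ to $p(\cdot,t)$ for every $t\in(0,1]$.

**Gauge fields:** A *gauge field* is a locally square integrable field $r$ on $\mathbb R^D\times(0,1]$ such that, for almost every $t$, $\nabla\cdot(pr)=0$ in the sense of distributions. For smooth $r$ this is the condition of Horvat and Pfister,
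$$\nabla\cdot r+r^Ts=0. \tag{1}$$

**Dimension:** Put
$$d_n(x)=\frac{\log\mu(B(x,e^{-n/2}))}{\log e^{-n/2}},\qquad n=1,2,\dots$$
The lower and upper limits of $d_n(x)$ are the lower and upper *local dimensions* of $\mu$ at $x$.

We call $x\in\operatorname{supp}\mu$ *flat* if, as $\delta\to0$, the measures $\mu(x+\delta\,\cdot)/\mu(B(x,\delta))$ converge vaguely to a positive multiple of Lebesgue measure on a linear subspace $T_x$. We then write $d=d(x)=\dim T_x$, and $P,N$ for the orthogonal projections onto $T_x$ and $T_x^\perp$.

Suppose that $\mu$ is *rectifiable*: $\mu=\sum_{k=0}^D\mu_k$, where $\mu_k$ is absolutely continuous with respect to $k$-dimensional Hausdorff measure and is carried by countably many $k$-dimensional Lipschitz graphs. Then $\mu$-almost every point is flat. This follows from the existence of approximate tangent spaces (Ambrosio et al., 2000, Theorem 2.83) and Besicovitch differentiation of the mutually singular $\mu_k$. In particular, any density on a countable union of $C^1$ manifolds of varying dimensions is allowed.

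**Energy:** We measure a field $v$ along the forward path by
$$\|v\|_n^2=\frac1n\int_{e^{-n}}^1|v(x_t,t)|^2\,dt .$$
Thus $\mathbb E\|s_\theta-s\|_n^2$ is the score matching loss per unit of logarithmic time. The true score has $\|s\|_n^2\to D-d$ when $X$ is flat, by lemmas 2 and 3 below. Each normal direction thus contributes one unit of energy.

**Remark 1.** A forward equation with linear drift, $dy=a(\tau)y\,d\tau+g(\tau)\,dw$ with $a,g$ continuous and $g>0$, reduces to this setting. Write $y_\tau=\alpha(\tau)x_{t(\tau)}$, where $\alpha'=a\alpha$, $\alpha(0)=1$ and $t'=g^2/\alpha^2$. Condition (1) is preserved, and $dt$ becomes $g^2d\tau$ in the energy and in (2) below. The usual variance exploding and variance preserving schedules are therefore covered.

## 3 The integrated Jacobian gives exact local information

Our statistic uses one data point and one noising path:
$$A_n=\frac1n\int_{e^{-n}}^1\nabla s_\theta(x_t,t)\,dt. \tag{2}$$

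**Theorem 1 (Gauge invariance).** *Let $\mu$ be any probability measure and $s_\theta$ any diffusion model. Write $s_\theta=s+r+q$, where $r$ is any gauge field, and put*
$$\eta_n=\|q\|_n,\qquad K_n=1+\|r\|_n^2+\|q\|_n^2 .$$
*The following hold almost surely as $n\to\infty$.*

*(a) If $X$ is flat, then*
$$A_nP=o(K_n),\qquad |\operatorname{sym}(NA_nN)+N|\le\eta_n+o(K_n).$$

*(b) Whether or not $X$ is flat,*
$$|D+\operatorname{tr}A_n-d_n(X)|\le\sqrt D\,\eta_n+o(K_n).$$

The gauge field enters only through the $o(K_n)$ terms. To turn (a) into an estimator, fix $\kappa\in(0,1)$. Let $\hat d_n$ be the number of eigenvalues of $A_n$, counted with multiplicity, whose real part exceeds $-\kappa$.

**Corollary 1.** *Let $\eta=\limsup_n\eta_n$.*

*(a) Almost surely on the event that $X$ is flat, $\sup_nK_n<\infty$ and $\eta<1$, the sequence $A_n$ is bounded and each of its limit points $A$ satisfies*
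$$\ker A=T_X,\qquad \operatorname{rank}\Big[\lim_{\tau\to\infty}\exp(\tau A)\Big]=d(X).$$
*The matrix $A$ has $D-d$ nonzero eigenvalues, with real parts in $[-1-\eta,-1+\eta]$. If $\kappa<1-\eta$, then $\hat d_n=d(X)$ for all large $n$.*

*(b) Almost surely on the event that $\sup_nK_n<\infty$ and $\eta=0$, the lower and upper limits of $D+\operatorname{tr}A_n$ are the lower and upper local dimensions of $\mu$ at $X$.*

*(c) Suppose that $\mu$-almost every point is flat and $\sup_n\mathbb E\|s_\theta-s\|_n^2<\infty$. Let $q$ be the conservative component of $s_\theta-s$, that is, its orthogonal projection in $L^2(p)$ onto the closure of the gradients of test functions. Then*
$$\limsup_n\mathbb P\big(\hat d_n\ne d(X)\big)\le\frac{\limsup_n\mathbb E\|q\|_n^2}{(1-\kappa)^2}.$$

The theorem of Horvat and Pfister concerns the case $r=q=0$. Since $\nabla s$ diverges at time $0$, their formula has to be read as a limit. In that case lemma 3 gives $\lim_nA_n=\lim_{t\to0}t\nabla s(X,t)=-N$. Corollary 1(a) then gives their conclusion in normalized form, without commutation or smoothness of the data. The case $q=0$ extends it to every gauge of bounded energy.

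For intuition, suppose that the data are spread uniformly over $T$, and consider linear fields $r=Mx/t$. Bounded energy forces $MP=0$. Condition (1) then says that $NMN$ is antisymmetric. So $-N+M$ is block triangular, and its eigenvalues have real parts $0$ and $-1$. The proof in appendix A shows that averaging along a Brownian path imposes this structure on nonlinear gauge fields too.

**Remark 2.** Derivatives of the model need not be computed. Condition on $X$ and apply lemma 1 to the point mass at $X$, whose score along the path is $-W_t/t$. This gives
$$A_n=\frac1n\int_{e^{-n}}^1s_\theta(x_t,t)\,W_t^T\,\frac{dt}t+o(K_n).$$
Theorem 1 and corollary 1 therefore also hold for the integral on the right.

## 4 Neither hypothesis on the model can be dropped

Let $\mu^{(d)}=\mathcal N(0,I_d)\otimes\delta_0$ on $\mathbb R^d\times\mathbb R^{D-d}$, with $d<D$. Its score is $s=-Px/(1+t)-Nx/t$.

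**The constant 1 is optimal:** Let the data follow $\mu^{(d)}$, and let $s_\theta$ be the true score of $\mu^{(d+1)}$. With $r=0$, the error $q$ is conservative and
$$t|q(x_t,t)|^2=\frac{W_{t,d+1}^2}{t(1+t)^2}.$$
Hence $\eta_n\to1$ by lemma 2. But $A_n$ converges to a matrix whose kernel has dimension $d+1$.

**The gauge energy must be restricted:** Take $D=2$, $d=1$ and
$$r=\log(1/t)\,Js,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
This is a gauge field, because $\nabla\cdot(J\nabla p)=0$. It exceeds the score in size only by a logarithmic factor. For $s_\theta=s+r$, the identity $\int_0^1\frac{\log(1/t)}{1+t}dt=\pi^2/12$ gives
$$A_n=\begin{pmatrix}O(1/n)&n/2\\-(\pi^2/12+o(1))/n&-1\end{pmatrix}.$$
The trace tends to $-1$ and the determinant to $\pi^2/24>1/4$. The two eigenvalues are eventually complex conjugates, so $\hat d_n\neq1$ for every $\kappa$.

## 5 The gauge condition is not sufficient for pointwise Jacobians

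Horvat and Pfister consider two statistics. The first is the exponential of the Jacobian of the sampling field at the data point. With time oriented towards the data, this is $\exp(\frac12\nabla s_\theta(X,t))$ as $t\to0$. The second is the number of singular values of $Y_t$ that stay away from zero. Neither is gauge invariant.

**Theorem 2.** *Let $D\ge2$ and $m\in\{0,\dots,D-1\}$, and let $\beta:(0,1]\to(0,1]$ be continuous. In each of the following cases there is a smooth gauge field with $|r(x,t)|\le\beta(t)$ such that $s_\theta=s+r$ is exact and has the stated property.*

*(a) If $\mu$-almost every point is flat with $d(x)<D$, then almost surely $\exp(\frac12\nabla s_\theta(X,t))$ converges, as $t\to0$, to a projection of rank $m$.*

*(b) If $\mu=\mu^{(d)}$ with $d<D$, then for almost every initial point exactly $m$ singular values of $Y_t$ stay bounded away from $0$ and $\infty$, and the others tend to $0$.*

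The proof is in appendix C. The models in theorem 2 have $\eta_n=0$ and $K_n\to1$, so the statistic (2) returns the correct dimension for all of them.

## 6 Discussion

Conservativity is not needed to infer dimension or tangent spaces from a diffusion model. The gauge condition does not protect the pointwise Jacobian or the Jacobian of the sampling map. Under an energy bound it does protect the kernel, the trace and the real parts of the eigenvalues of the integrated Jacobian. Of the score matching loss, only the conservative component has to be small.

Our results are asymptotic in the number $n$ of noise scales and concern forward processes with linear drift. We prove no convergence rate and make no claim about performance at the noise levels used in practice. We also do not determine how fast the gauge energy may grow on smooth data: bounded energy suffices, and the example in section 4 has energy of order $n^2$.

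## References

- G. Alberti. A Lusin type theorem for gradients. *J. Funct. Anal.* 100, 1991.
- L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford, 2000.
- H. Föllmer, P. Protter, A. Shiryaev. Quadratic covariation and an extension of Itô's formula. *Bernoulli* 1, 1995.
- K. Fukumizu, W. Huang, H. Bao, S. Xu, N. Chandramoorthy. Flow matching from viewpoint of proximal operators. arXiv:2602.12683, 2026.
- C. Horvat, J.-P. Pfister. On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. *ICLR*, 2024. arXiv:2402.03845.
- H. Kamkari, B. Ross, R. Hosseinzadeh, J. Cresswell, G. Loaiza-Ganem. A geometric view of data complexity. *NeurIPS*, 2024.
- N. Khelifa, R. Turner, R. Venkataramanan. Diffusion models observe only gradients. arXiv:2606.06179, 2026.
- K. K. Leung, R. Hosseinzadeh, G. Loaiza-Ganem. On convolutions, intrinsic dimension, and diffusion models. arXiv:2506.20705, 2025.
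- T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.
- R. Martinez, R. Tang, L. Lin. A deep generative approach to stratified learning. arXiv:2604.10650, 2026.
- G. Osada. Local Hessian spectral filtering for robust intrinsic dimension estimation. arXiv:2605.01221, 2026.
- J. Seo, W. Jeong, J. Kim. Minimax rate for diffusion-guided local intrinsic dimension estimation based on Fokker-Planck equation. arXiv:2609.04822, 2026.
- Y. Song et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- J. Stanczuk, G. Batzolis, T. Deveney, C.-B. Schönlieb. Diffusion models encode the intrinsic dimension of data manifolds. *ICML*, 2024.
- K. Venkat, T. Weissman. Pointwise relations between information and estimation in Gaussian noise. *IEEE Trans. Inf. Theory* 58, 2012.
- E. Ventura et al. Manifolds, random matrices and spectral gaps. *ICLR*, 2025.
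- Y. Wu, S. Verdú. MMSE dimension. *IEEE Trans. Inf. Theory* 57, 2011.
- E. Yeats et al. A connection between score matching and local intrinsic dimension. arXiv:2510.12975, 2025.

## A Proof of theorem 1

For a process $\xi$, write
$$\langle\xi\rangle_n=\frac1n\int_{e^{-n}}^1\xi_t\,\frac{dt}t.$$
Inside these brackets, functions of $(x,t)$ are evaluated at $(x_t,t)$. Put $Z_t=W_t/\sqrt t$, $u=\sqrt t\,s$ and $H=t\nabla s$. Differentiating the Gaussian convolution gives
$$u=-\mathbb E[Z_t\mid x_t],\qquad H=\operatorname{Cov}(Z_t\mid x_t)-I. \tag{3}$$
In particular, all moments of $u$ and $H$ are bounded uniformly in $t$.

We also have $\mathbb E[e^{|Z_t|^2/2}\mid x_t=x]=(2\pi t)^{-D/2}/p(x,t)$. Jensen's inequality, and the lower bound on $p$ supplied by any ball of positive mass, give
$$\tfrac12|u|^2\le-\log\big((2\pi t)^{D/2}p\big)\le C(1+|x|^2), \tag{4}$$
locally uniformly in $t>0$.

The first lemma is an integration by parts formula that holds along a single path.

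**Lemma 1.** *Let $v$ be a continuous field with continuous spatial Jacobian. Almost surely,*
$$\frac1n\int_{e^{-n}}^1(\nabla v+vs^T)(x_t,t)\,dt=o(1+\|v\|_n^2).$$

*Proof.* Let $\mathcal G_b=\sigma(x_t:b\le t\le1)$. By the Markov property and (3), $s(x_b,b)=\mathbb E[-W_b/b\mid\mathcal G_b]$. For $a<b$, the Brownian bridge formula gives $\mathbb E[W_a\mid X,\mathcal G_b]=(a/b)W_b$. Hence
$$\mathbb E[s(x_a,a)\mid\mathcal G_b]=s(x_b,b),\qquad \mathbb E[x_a-x_b\mid\mathcal G_b]=(b-a)s(x_b,b).$$
So $\widehat W_\tau=x_{1-\tau}-x_1-\int_{1-\tau}^1s(x_t,t)\,dt$ is a continuous martingale for $(\mathcal G_{1-\tau})$. By Lévy's characterization it is a Brownian motion.

Fix $n$, and assume first that $v$ is $C^1$ in $(x,t)$. Take partitions of $[e^{-n},1]$ with mesh tending to $0$, and put $v_i=v(x_{t_i},t_i)$ and $\Delta_i=x_{t_{i+1}}-x_{t_i}$. In probability,
$$\sum_i(v_{i+1}-v_i)\Delta_i^T\to\int\nabla v\,dt,\qquad \sum_iv_i\Delta_i^T\to M_n,\qquad \sum_iv_{i+1}\Delta_i^T\to-\int vs^Tdt-\widehat M_n .$$
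Here $M_n$ is the Itô integral of $v$ against $dW^T$, and $\widehat M_n$ is the Itô integral of the reversed process against $d\widehat W^T$. Therefore
$$\int_{e^{-n}}^1(\nabla v+vs^T)\,dt=-M_n-\widehat M_n .$$
This identity extends to the stated $v$ by mollifying in time, since $v$ and $\nabla v$ then converge locally uniformly.

Each entry $\zeta$ of $M_n$ or $\widehat M_n$ is the terminal value of a continuous local martingale that starts at $0$ and has quadratic variation $V\le n\|v\|_n^2$. Since $\mathbb E\exp(\pm\delta\zeta-\delta^2V/2)\le1$, we obtain
$$\mathbb P\big(|\zeta|>\delta n(1+\|v\|_n^2)\big)\le2e^{-\delta^2n}. \tag{5}$$
Apply Borel–Cantelli for each rational $\delta>0$. $\square$

For $a\ge1$, define $S_ah(x,t)=\mathbb E\,h(x+W_{(a-1)t},at)$. Then $S_ah(x_t,t)=\mathbb E[h(x_{at},at)\mid X,W_t]$.

**Lemma 2.** *Each of the following holds almost surely.*

*(i) If $\xi_t$ is a measurable function of $(X,W_t,t)$ with $\sup_t\mathbb E\xi_t^2<\infty$, then $\langle\xi-\mathbb E[\xi\mid X]\rangle_n\to0$.*

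*(ii) If $\mathbb EG(Z_1)^2<\infty$, then $\langle G(Z_t)\rangle_n$ and $\langle\mathbb E[G(Z_t)\mid x_t]\rangle_n$ both tend to $\mathbb EG(Z_1)$.*

*(iii) If $h\ge0$, $\sup_{t>0}\mathbb Eh(x_t,t)^2<\infty$, and $\nu$ is a probability measure on $[1,R]$, then $\limsup_n\langle\int S_ah\,\nu(da)\rangle_n\le\limsup_n\langle h\rangle_n$.*

*Proof.* Let $t<t'$. Given $X$, the vectors $Z_t$ and $Z_{t'}$ are standard Gaussian with cross-covariance $\sqrt{t/t'}\,I$. By expansion in Hermite polynomials, any two square integrable functions of them have correlation at most $\sqrt{t/t'}$ in absolute value. So the centred process in (i) has covariances bounded by $C\sqrt{t/t'}$. The first claim of (ii) is a special case of (i).

For the second claim of (ii), centre $G$ and put $g_t=\mathbb E[G(Z_t)\mid x_t]$. The increment $x_{t'}-x_t$ is independent of $(X,W_t)$, so $\mathbb Eg_tg_{t'}=\mathbb EG(Z_t)g_{t'}$. This is again at most $C\sqrt{t/t'}$ in absolute value.

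In both cases, the integrals $\Sigma_n$ of the centred process over $[e^{-n},1]$ against $dt/t$ satisfy $\mathbb E(\Sigma_n-\Sigma_k)^2\le C|n-k|$. Chebyshev's inequality and a union bound show that $|\Sigma_{j^2}|$ and $\max_{j^2\le n<(j+1)^2}|\Sigma_n-\Sigma_{j^2}|$ exceed $\delta j^2$ with probability $O(\delta^{-2}j^{-2})$. Hence $\Sigma_n/n\to0$ almost surely.

For (iii), let $\bar h(t)=\mathbb E[h(x_t,t)\mid X]$. By (i),
$$\Big\langle\int S_ah\,\nu(da)\Big\rangle_n=\int\langle\bar h(a\,\cdot)\rangle_n\,\nu(da)+o(1)\le\langle\bar h\rangle_n+\frac1n\int_1^R\bar h\,\frac{dt}t+o(1).$$
By (i) again, the right side is $\langle h\rangle_n+o(1)$. $\square$

From (3), Jensen's inequality and lemma 2(ii), almost surely
$$\limsup_n\langle|u|^2\rangle_n\le D,\qquad \limsup_n\langle|u|^k+|H|^k+|Z|^k\rangle_n<\infty\quad(k\in\mathbb N). \tag{6}$$

**Lemma 3.** *If $x$ is flat, then $u(x+\sqrt tz,t)\to-Nz$ and $H(x+\sqrt tz,t)\to-N$ as $t\to0$, locally uniformly in $z$. Consequently, almost surely on the event that $X$ is flat,*
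$$\langle|u+NZ|^4+|H+N|^4\rangle_n\to0 .$$

*Proof.* Let $\mu_\delta=\mu(x+\delta\,\cdot)/\mu(B(x,\delta))$. Vague convergence bounds $\mu_\delta(B(0,2))$ for small $\delta$. For the other $\delta$ it is bounded because $x\in\operatorname{supp}\mu$. Iterating this doubling bound gives $\mu_\delta(B(0,L))\le CL^b$ for all $L\ge1$, with $C,b$ independent of $\delta$.

It follows that $\int e^{-|z-y|^2/2}\mu_\delta(dy)$ converges to a positive multiple of $e^{-|Nz|^2/2}$, locally uniformly in $z$ together with its derivatives. For $\delta=\sqrt t$, the gradient and Hessian of its logarithm are $u$ and $H$ at $(x+\sqrt tz,t)$. This proves the first claim.

For the second, the times with $|Z_t|\le L$ contribute $o(1)$ by the first claim. The remaining times contribute at most $C\,\mathbb P(|Z_1|>L)^{1/2}$ in the limit, by Cauchy–Schwarz, (6) and lemma 2(ii). Let $L\to\infty$ through the integers. $\square$

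Gauge fields are orthogonal to gradients in $L^2(p)$. The next lemma shows that this orthogonality also holds along a single path.

**Lemma 4.** *Let $r$ be a smooth gauge field. Let $F$ be a continuous scalar function with continuous spatial gradient, and suppose that $\limsup_n\langle|F|+|\sqrt t\nabla F|^4\rangle_n<\infty$ almost surely. Then almost surely*
$$\langle t\,r^T\nabla F\rangle_n=o(1+\|r\|_n^2).$$

*Proof.* For an integer $L$, take a bounded smooth $\psi_L$ with $0\le\psi_L'\le1$ and $\psi_L'=1$ on $[-L,L]$. By (1), the field $v=\psi_L(F)r$ satisfies $\nabla\cdot v+v^Ts=\psi_L'(F)\,r^T\nabla F$. Taking the trace in lemma 1 gives
$$\langle t\,\psi_L'(F)\,r^T\nabla F\rangle_n=o(1+\|r\|_n^2).$$
By the inequalities of Hölder and Markov, removing the factor $\psi_L'(F)$ changes the left side by at most
$$\|r\|_n\,\langle|\sqrt t\nabla F|^4\rangle_n^{1/4}\,\big(\langle|F|\rangle_n/L\big)^{1/4}.$$
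Divide by $1+\|r\|_n^2$, let $n\to\infty$, and then let $L\to\infty$. $\square$

We now prove the theorem.

**Reduction to smooth $r$:** Let $w_k$ equal $pr$ for $e^{-k}<t\le e^{-k+1}$ and zero otherwise. Mollify it in space and time, at a radius below $e^{-k}/2$. This gives a smooth field $w_k'$ with zero spatial divergence. Choose the radius so small that
$$\int_0^1\!\int_{|x|\le k}\frac{|w_k'-w_k|^2}p\,dx\,dt\le4^{-k}.$$
The locally finite sum $r'=\sum_kw_k'/p$ is a smooth gauge field.

The norms in $L^2([0,1],dt)$ of $1_{|x_t|\le k}\,\frac{w_k'-w_k}{p}(x_t,t)$ have expectations at most $2^{-k}$, so they are almost surely summable. Since the path is bounded, the indicator matters for only finitely many $k$. Those terms are almost surely finite by local square integrability. Thus $\int_0^1|r-r'|^2(x_t,t)\,dt<\infty$, and $\|r-r'\|_n\to0$.

Replacing $(r,q)$ by $(r',q+r-r')$ changes $\eta_n$ by $o(1)$ and $K_n$ by a factor $1+o(1)$. We may therefore assume that $r$ is smooth.

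Put $\rho=\sqrt t\,r$ and $\varepsilon=\sqrt t\,q$. By (6), $\|s_\theta\|_n^2=O(K_n)$. Lemma 1 applied to $s_\theta$ gives
$$A_n=-\langle uu^T\rangle_n-\langle\rho u^T\rangle_n-\langle\varepsilon u^T\rangle_n+o(K_n). \tag{7}$$

**Part (a):** Suppose that $X$ is flat. Lemmas 2(ii) and 3 give $\langle uu^T\rangle_n\to N$, and in particular $\langle|Pu|^2\rangle_n\to0$. Multiplying (7) by $P$ on the right and using Cauchy–Schwarz yields $A_nP=o(K_n)$.

Let $Q$ run through a fixed basis of the symmetric matrices, and take $F=\frac12u^TQu$. Then $\sqrt t\nabla F=HQu$. By (6), lemma 4 applies and gives $\langle\rho^THQu\rangle_n=o(K_n)$. By lemma 3,
$$|\langle\rho^T(H+N)Qu\rangle_n|\le|Q|\,\|r\|_n\langle|H+N|^4\rangle_n^{1/4}\langle|u|^4\rangle_n^{1/4}=o(K_n).$$
Hence $\operatorname{tr}(QN\langle\rho u^T\rangle_n)=o(K_n)$ for each $Q$, which means $\operatorname{sym}(N\langle\rho u^T\rangle_n)=o(K_n)$. Multiplying by $N$ on both sides gives
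$$\operatorname{sym}(N\langle\rho u^T\rangle_nN)=o(K_n).$$

Finally, for every matrix $M$ with $|M|=1$,
$$|\langle\varepsilon^TMu\rangle_n|\le\eta_n\langle|Mu|^2\rangle_n^{1/2}\le\eta_n\|\langle uu^T\rangle_n\|_{\rm op}^{1/2}.$$
So $|\langle\varepsilon u^T\rangle_n|\le\eta_n(1+o(1))$. Inserting these estimates into (7) proves (a).

**Part (b), the gauge term:** We show that $\langle\rho^Tu\rangle_n=o(K_n)$. Lemma 4 cannot be applied to $F=\log p$, whose averages may be unbounded, so we subtract a coarser scale. Fix an integer $R\ge2$ and put $F=\log p-S_R\log p$. By (4), $F$ and its gradient are continuous, and
$$\sqrt t\nabla F=u-R^{-1/2}S_Ru .$$
Since $|S_Ru|^k\le S_R|u|^k$, lemma 2(iii) and (6) give
$$\limsup_n\langle|\sqrt t\nabla F|^4\rangle_n<\infty,\qquad\limsup_n\langle|S_Ru|^2\rangle_n\le D.$$

The heat equation and Itô's formula give
$$d\log p(x_t,t)=s^TdW_t+\big(\operatorname{tr}H+\tfrac12|u|^2\big)\frac{dt}t. \tag{8}$$
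Integrate from $t$ to $Rt$ and condition on $(X,W_t)$. The stochastic integral is square integrable, so it drops out. Thus, for each $t$, almost surely
$$|F(x_t,t)|\le\int_1^RS_a\big(|\operatorname{tr}H|+\tfrac12|u|^2\big)(x_t,t)\,\frac{da}a .$$
By Fubini's theorem, lemma 2(iii) and (6), $\limsup_n\langle|F|\rangle_n<\infty$. Lemma 4 now yields
$$|\langle\rho^Tu\rangle_n|\le R^{-1/2}\|r\|_n(\sqrt D+o(1))+o(K_n).$$
As $R$ is arbitrary, $\langle\rho^Tu\rangle_n=o(K_n)$. Taking the trace in (7) and using (6), we obtain
$$|\operatorname{tr}A_n+\langle|u|^2\rangle_n|\le\sqrt D\,\eta_n+o(K_n). \tag{9}$$

**Part (b), the true score:** It remains to show that $\langle|u|^2\rangle_n=D-d_n(X)+o(1)$. Lemma 1 for $v=s$ gives $\langle\operatorname{tr}H\rangle_n=-\langle|u|^2\rangle_n+o(1)$. Integrate (8) over $[e^{-n},1]$. The stochastic integral is $o(n)$ by (5) and (6). Therefore
$$\langle|u|^2\rangle_n=\frac2n\log p(x_{e^{-n}},e^{-n})+o(1)=D+\frac2n\log I_n+o(1), \tag{10}$$
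where $\delta_n=e^{-n/2}$ and $I_n=\int\exp\big(-|x_{e^{-n}}-y|^2/(2\delta_n^2)\big)\,\mu(dy)$.

Put $m_n=\mu(B(X,\delta_n))$. For $L\ge1$ and $\delta>0$,
$$\int\frac{\mu(B(x,L\delta))}{\mu(B(x,\delta))}\,\mu(dx)\le C_DL^D .$$
To see this, partition space into congruent cubes of diameter $\delta/2$. Each cube contributes at most the mass of its $L\delta$-neighbourhood, and these neighbourhoods overlap at most $C_DL^D$ times.

Markov's inequality and Borel–Cantelli now give $\mu(B(X,n\delta_n))\le n^{D+2}m_n$ for all large $n$. In particular $m_{n-1}\le n^{D+2}m_n$, so $\log(1/m_n)=O(n\log n)$. Borel–Cantelli also gives $|Z_{e^{-n}}|^2=O(\log n)$. Hence, for large $n$,
$$m_ne^{-(1+|Z_{e^{-n}}|)^2/2}\le I_n\le n^{D+2}m_n+e^{-n^2/8}\le2n^{D+2}m_n .$$
Thus $\frac2n\log I_n=-d_n(X)+o(1)$. Together with (9) and (10), this proves (b). $\square$

## B Proof of corollary 1

(a) The sequence $A_n$ is bounded by (6) and (7). By theorem 1(a), relative to $T_X\oplus T_X^\perp$ every limit point has the form
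$$A=\begin{pmatrix}0&A'\\0&A''\end{pmatrix},\qquad|\operatorname{sym}A''+I|\le\eta<1 .$$
If $A''z=\lambda z$ for a complex unit vector $z$, then $\operatorname{Re}\lambda=z^*(\operatorname{sym}A'')z\in[-1-\eta,-1+\eta]$. So $A''$ is invertible, $\ker A=T_X$, and
$$\exp(\tau A)\to\begin{pmatrix}I_d&-A'(A'')^{-1}\\0&0\end{pmatrix}.$$
This limit has rank $d$. The claim about $\hat d_n$ follows from continuity of eigenvalues.

(b) This is immediate from theorem 1(b).

(c) Take the projection in $L^2(p\,dx\,dt)$ on each slab $e^{-k}<t\le e^{-k+1}$. The remainder $r=s_\theta-s-q$ is orthogonal to the spatial gradients of test functions, so it is a gauge field. By orthogonality, $\mathbb EK_n=1+\mathbb E\|s_\theta-s\|_n^2$ is bounded. Hence the $o(K_n)$ terms tend to $0$ in probability, and $A_n$ is tight by (7).

Eigenvalues are uniformly continuous on bounded sets of matrices. So those of $A_n$ and of $A_nN=A_n-A_nP$ can be matched with an error tending to $0$ in probability. The matrix $A_nN$ is block triangular. It has $d$ eigenvalues equal to zero, and its other $D-d$ eigenvalues have real part at most $-1+\eta_n+o(K_n)$. Therefore, for every $\delta>0$,
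$$\mathbb P(\hat d_n\neq d(X))\le\mathbb P(\eta_n\ge1-\kappa-\delta)+o(1).$$
Apply Markov's inequality and let $\delta\to0$. $\square$

## C Proof of theorem 2

Both constructions give a smooth bounded gauge field with compact support in $x$, locally uniformly in $t$. By (4), the sampler then has a global flow on $(0,1]$. Since $p$ solves its continuity equation, the model is exact.

**Part (a):** Fix an orthogonal projection $\Pi$ of rank $D-m$, and put
$$G=\frac{\nabla\cdot s}{D-m}\,\Pi,\qquad M=G-\nabla s .$$
Then $\operatorname{tr}M=0$. Let $(\theta_k)_{k\ge1}$ be a smooth partition of unity on $(0,1]$, with $\theta_k$ supported in $J_k=[e^{-k},e^{-k+2}]\cap(0,1]$.

Fix $k$ and a ball of $\mu$-measure at least $1-2^{-k}$. Take a cubic grid of side $\ell\le1$. The *core* of a cube is the concentric cube of side $(1-2^{-k})\ell$. By averaging over translations, we can place the grid so that the cores have total mass at least $(1-2^{-k})^D$. Keep only the cubes that meet the ball. The union $U_k$ of their cores satisfies $\mu(U_k)\ge1-(D+1)2^{-k}$.

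For a retained cube with centre $c$, choose a smooth $\chi$ supported in its interior, with $0\le\chi\le1$, $\chi=1$ near the core, and $|\nabla\chi|\le C_k/\ell$. With $y=x-c$, set
$$w=p(c,t)M(c,t)\,y,\qquad\tilde w_i=\frac1D\sum_j\partial_j\big[\chi\,(w_iy_j-w_jy_i)\big].$$
The field $\tilde w$ is divergence free by antisymmetry. It equals $w$ near the core because $\operatorname{tr}M=0$. For fixed $k$, it is $O(\ell)$ uniformly over the cubes and over $t\in J_k$.

Let $r_k$ be the sum of $\tilde w/p$ over the retained cubes. On a core with centre $c$,
$$\nabla r_k=\frac{p(c,t)}{p(x,t)}M(c,t)-r_ks^T=M(x,t)+O(\ell).$$
Choose $\ell$ so small that, for $t\in J_k$, we have $|r_k|\le\beta(t)$ everywhere and $|\nabla r_k-M|\le2^{-k}$ on $U_k$. Then $r=\sum_k\theta_kr_k$ is a smooth gauge field with $|r|\le\beta$.

By Borel–Cantelli, $X\in U_k$ for all large $k$. Hence $E_t=\nabla s_\theta(X,t)-G(X,t)\to0$. By lemma 3, $\nabla\cdot s(X,t)\to-\infty$, so $\exp(G(X,t)/2)\to I-\Pi$. Since $G(X,t)$ is eventually negative semidefinite, Duhamel's formula gives
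$$\|e^{(G+E_t)/2}-e^{G/2}\|_{\rm op}\le|E_t|e^{|E_t|}\to0 .$$
The limit $I-\Pi$ has rank $m$, which proves (a).

**Part (b):** Here $p(\cdot,t)=\mathcal N(0,\Lambda_t^2)$, with $\Lambda_t=\operatorname{diag}(\sqrt{1+t}\,I_d,\sqrt t\,I_{D-d})$. Let $\Gamma$ apply the standard normal distribution function to each coordinate, and put $y=\Theta_t(x)=\Gamma(\Lambda_t^{-1}x)$. The map $\Theta_t$ carries $p(\cdot,t)$ to Lebesgue measure on $(0,1)^D$, and $y$ is constant along the flow of the true score.

Let $b(y,t)$ be smooth, divergence free and compactly supported in the open cube. By change of variables, $r=-2(\nabla\Theta_t)^{-1}b(\Theta_t,t)$ is a gauge field, and the sampler of $s+r$ becomes $\dot y=b(y,t)$. We construct $b$ so that $Y_t$ has singular values comparable to those of
$$\Delta_t=\operatorname{diag}\big(I_m,\ (\det\Lambda_t)^{1/(D-m)}I_{D-m}\big).$$

Put $t_k=e^{-k}$ and $B_k=\Lambda_{t_k}^{-1}\Delta_{t_k}$. The matrices $B_{k+1}B_k^{-1}$ are diagonal with determinant $1$, and they and their inverses are bounded. Each is therefore a product of a bounded number of shears $I+c\,\mathbf e_i\mathbf e_j^T$, $i\ne j$, with bounded coefficients. Replace each factor $S$ by $\Lambda_{t_k}^{-1}S\Lambda_{t_k}$. The factors remain shears, and their product is unchanged. Divide $[t_{k+1},t_k]$ into one time slot per factor, and number all slots $l=1,2,\dots$ in order of decreasing time.

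Suppose that slot $l$ carries the shear $I+c\,\mathbf e_i\mathbf e_j^T$. Choose a smooth $1$-periodic $\Psi_0$ with $\Psi_0''=c$ on an interval of length $1-2^{-l}$. Choose also a cutoff $\chi\in C_c^\infty((0,1)^D)$ equal to $1$ on $[2^{-l},1-2^{-l}]^D$. For a large integer $L$, put
$$h(y)=\chi(y)L^{-2}\Psi_0(Ly_j),\qquad b_l=(\partial_jh)\,\mathbf e_i-(\partial_ih)\,\mathbf e_j .$$
On the slot, let $b$ be $b_l$ times a smooth one-signed bump in $t$, normalized so that backward passage through the slot is the time-one map of $b_l$. Since $b_l=O(1/L)$, we can choose $L$ so that $|b_l|\le2^{-l}$ and $|r|\le\beta$.

Outside a set of measure $O(2^{-l})$, this passage is locally the map $y\mapsto y+L^{-1}\Psi_0'(Ly_j)\mathbf e_i$. Its derivative is the prescribed shear. At intermediate times the derivative is the same shear with a coefficient between $0$ and $c$.

The flow preserves Lebesgue measure, so by Borel–Cantelli almost every trajectory is exceptional in only finitely many slots. The displacements are summable, so $y_t$ converges as $t\to0$. Its limit is uniformly distributed, and hence almost surely lies in the open cube. For such a trajectory, all large $k$, and $t\in[t_{k+1},t_k]$,
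$$\frac{\partial y_t}{\partial y_1}=\Lambda_{t_k}^{-1}E_t\Lambda_{t_k}B_kC=\Lambda_{t_k}^{-1}E_t\Delta_{t_k}C .$$
Here $C$ is an invertible matrix that depends only on the trajectory, and $E_t$ and $E_t^{-1}$ are bounded. Consequently
$$Y_t=\big[\Lambda_t\,\nabla(\Gamma^{-1})(y_t)\,\Lambda_{t_k}^{-1}\big]\,E_t\,\Delta_{t_k}\,C\,\nabla\Theta_1 .$$
The bracket is a product of diagonal matrices, and it is bounded with bounded inverse. So the singular values of $Y_t$ are within constant factors of those of $\Delta_{t_k}$. Of these, $m$ equal $1$ and the others tend to $0$. $\square$
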